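# A CHARACTERIZATION OF LOCAL INVERSION FOR ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $f+\|A\cdot\|^2$ is strongly convex, the generalized proximal mapping behind the alternating direction method of multipliers (ADMM) selects a right inverse of the linear operator $A$. We determine which right inverses on an open convex set can be selected. With finitely many scalar constraints, they are those whose quadratic variation along martingales is locally bounded. With one constraint, they are exactly those that are locally of Sobolev class $H^1$. We then regard the iterates of ADMM as functions of the right-hand side of the constraint. For finitely many constraints, exact steps, and a strongly convex augmented Lagrangian, the averaged iterates converge weakly in $H^1$, locally in the interior of the set of feasible right-hand sides. No smoothness is assumed. Planar examples show that averaging is necessary and that the convergence need not be strong.

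***Index Terms*—** ADMM, Douglas-Rachford, generalized proximity, solution maps, sensitivity analysis

## 1. INTRODUCTION

Each step of ADMM minimizes a convex function plus a quadratic of the form $\|A\cdot-x\|^2$. Côté, Psaromiligkos, and Gross [1] treat this step as a generalized proximal mapping and use it to derive ADMM from a version of the Douglas-Rachford algorithm (DR). They single out one feature that the ordinary proximal mapping lacks: the generalized one locally inverts $A$, even when $A$ is not injective. This is how an iteration that runs in a small space recovers a solution in a large one.

In this paper, we ask which inverses can occur. The answer is a class of maps that contains the Lipschitz right inverses and consists of locally Hölder ones. For a single constraint, it is a Sobolev class.

The answer raises a second question. Under joint strong convexity, the solution of the problem treated by ADMM is itself such an inverse, evaluated at the right-hand side of the constraint. Does the algorithm approximate it in the Sobolev sense? This matters whenever one differentiates through the solver. We show that it does, weakly and on average.

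### 1.1. Related work and contributions

Generalized proximity has been studied under weaker assumptions by Briceño-Arias and Roldán [2]. Our first question is closer to parametric optimization. Without strong convexity, Baes, Diehl, and Necoara showed that every continuous map on a compact convex set in finite dimensions is the solution map of a jointly convex program [3]. With strong convexity, Hölder continuity of order $1/2$ is classical [4], and Ross and Witt Nyström proved differentiability almost everywhere in finite dimensions [5]. These conditions are only necessary. We know of no earlier characterization.

For the second question, the closest work is that of Bolte, Pauwels, and Vaiter [6]. They prove that the Jacobians of the iterates converge almost everywhere when the iteration is a path differentiable contraction, and they apply this to ADMM with a smooth, strongly convex term. Mehmood and Ochs treat forward-backward splitting under partial smoothness [7]. Those results allow general parameters and give pointwise conclusions. Ours concerns the right-hand side and has a weaker conclusion, but it requires neither contraction nor any regularity of the functions.

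We borrow several tools. Interpolation by a supremum of quadratics is standard [8]. Building a convex function by optimizing over martingales goes back to Pisier [9] and Burkholder [10]. Our control functions are a quadratic analog of those for delta-convex mappings [11]. For a fixed right-hand side, our energy identity is the usual Fejér estimate for DR [12].

Our contributions are as follows:

- We characterize local inverses by martingales, for finitely many constraints and, when the value function is bounded, for infinitely many. See Theorem 4.
- For one constraint, we show that every right inverse of class $H^1_{\rm loc}$ occurs, and no other (Theorem 5). For two constraints, Sobolev regularity is insufficient, even if it holds uniformly on all lines (Example 6).
- Under the assumptions of Problem 2, we prove weak $H^1$ convergence of the averaged exact iterates of DR and ADMM. See Theorem 7 and Corollary 9.
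- We show that neither the averaging nor the weak topology can be dropped. See Theorem 8.

### 1.2. Some notation

The spaces $\mathcal F$, $\mathcal G$, and $\mathcal H$ are real Hilbert spaces. We write $\Gamma_0$ for the proper convex lower semicontinuous functions and $\mathcal B$ for the bounded linear operators, and we use basic convex analysis [13] freely. The notation $U\Subset\Omega$ means that $U$ is open and nonempty and has compact closure in $\Omega$.

For a Hilbert-valued map $w$ on an open subset of $\mathbb R^m$, we denote the weak Jacobian by $Dw$ and its Hilbert-Schmidt norm by $\|Dw\|$. The space $H^1$ consists of the square integrable maps with square integrable weak Jacobian. Rademacher's theorem and the difference quotient criterion for $H^1$ both hold for Hilbert-valued maps.

## 2. PROBLEMS

Fix $A\in\mathcal B(\mathcal F,\mathcal H)$. We call $f\in\Gamma_0(\mathcal F)$ *admissible* if $f+\|A\cdot\|^2$ is strongly convex. For such an $f$ and for $\gamma>0$, the objects of [1] are

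$$\operatorname{prox}^A_{\gamma f}x=\operatorname*{arg\,min}_{y\in\mathcal F}\Big(\gamma f(y)+\tfrac12\|Ay-x\|^2\Big),\qquad (A\triangleright f)(x)=\inf_{Ay=x}f(y).$$

The first is Lipschitz, because it equals $\nabla(\gamma f+\frac12\|A\cdot\|^2)^*\circ A^*$ and the function being conjugated is strongly convex. The second, which we call the value function, belongs to $\Gamma_0(\mathcal H)$ and has domain $A\operatorname{dom}f$ [1, Th. 7 and eq. (6)]. It is therefore continuous and subdifferentiable on the interior of that domain.

For $x\in A\operatorname{dom}f$, strong convexity gives a unique point

$$S_f(x)=\operatorname*{arg\,min}_{Ay=x}f(y).$$

We call $S_f$ the *local inverse* of $A$ selected by $f$. Minimizing first over each fiber of $A$ gives

$$\operatorname{prox}^A_{\gamma f}=S_f\circ\operatorname{prox}_{\gamma(A\triangleright f)},$$

which restates [1, Lemma 6 and eq. (7)]. Thus $S_f$ is exactly what generalized proximity adds to ordinary proximity.

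**Problem 1.** *Let $\Omega\subset\mathcal H$ be nonempty, open, and convex, and let $S\colon\Omega\to\mathcal F$ satisfy $AS(x)=x$ for every $x\in\Omega$. Decide whether $S$ is realizable, that is, whether some admissible $f$ has $\Omega\subset A\operatorname{dom}f$ and $S_f=S$ on $\Omega$.*

### 2.1. A parametric problem for DR

Local inverses also describe how the solution sought by ADMM depends on the data.

**Problem 2.** *Let $\mathcal H=\mathbb R^m$, $f\in\Gamma_0(\mathcal F)$, $g\in\Gamma_0(\mathcal G)$, $A\in\mathcal B(\mathcal F,\mathcal H)$, and $B\in\mathcal B(\mathcal G,\mathcal H)$. Suppose that, for some $\mu>0$,*

$$(y,z)\mapsto f(y)+g(z)+\|Ay+Bz\|^2-\mu\|(y,z)\|^2\quad\text{is convex.}\tag{1}$$

*For each $c$ in $\Omega=\operatorname{int}(A\operatorname{dom}f+B\operatorname{dom}g)$, find the solution $S(c)$ of*

$$\min_{(y,z)\in\mathcal F\times\mathcal G}\ f(y)+g(z)\quad\text{s.t.}\quad Ay+Bz=c.$$

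Here $S$ is the local inverse of $(y,z)\mapsto Ay+Bz$ selected by $f(y)+g(z)$.

Condition (1) says that the augmented Lagrangian is strongly convex in $(y,z)$. Freezing one variable shows that it implies the assumption of [1] that $f+\|A\cdot\|^2$ and $g+\|B\cdot\|^2$ are strongly convex. Conversely, (1) holds if $f$ and $g+\|B\cdot\|^2$ are strongly convex. Indeed, for every $\varepsilon>0$ the quadratic form $\varepsilon\|y\|^2+\|Ay+Bz\|^2$ dominates $\theta\|Bz\|^2$ for some $\theta\in(0,1]$, and $g+\theta\|B\cdot\|^2$ is strongly convex.

## 3. LOCAL INVERSION

Throughout this section, we work in the setting of Problem 1. Call $f\in\Gamma_0(\mathcal F)$ *normalized* if $f-\|\cdot\|^2$ is convex. Any admissible $f$ can be replaced by a normalized multiple of $f+\|A\cdot\|^2$. This leaves $S_f$ unchanged and replaces $A\triangleright f$ by the same multiple of $A\triangleright f+\|\cdot\|^2$.

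We say that $h\colon\Omega\to\mathbb R$ *controls $S$ at* $b\in\Omega$ if there is a vector $u_b\in\mathcal H$ such that

$$h(a)\ge h(b)+\langle u_b,a-b\rangle+\|S(a)-S(b)\|^2\quad\text{for all }a\in\Omega.\tag{2}$$

If this holds at every $b$, we say that $h$ *controls* $S$. In that case, $h$ is convex and $u_b$ is a subgradient of $h$ at $b$.

**Lemma 3.** *A function $h$ controls $S$ if and only if there is a normalized $f$ with $S_f=S$ and $A\triangleright f=h$ on $\Omega$.*

*Proof.* Given such an $f$, take $u_b\in\partial(A\triangleright f)(b)$. The function $f-\langle u_b,A\cdot\rangle$ attains its minimum, $h(b)-\langle u_b,b\rangle$, at $S(b)$. Since $f$ is normalized, its value at $y$ exceeds this minimum by at least $\|y-S(b)\|^2$. Taking $y=S(a)$ gives (2).

Conversely, suppose that $h$ controls $S$, and define

$$f(y)=\sup_{b\in\Omega}\Big(h(b)+\langle u_b,Ay-b\rangle+\|y-S(b)\|^2\Big).$$

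Then $f-\|\cdot\|^2$ is a supremum of continuous affine functions. For $a\in\Omega$, inequality (2) gives $f(S(a))\le h(a)$. If $Ay=a$, the choice $b=a$ gives $f(y)\ge h(a)+\|y-S(a)\|^2$. Hence $f$ is normalized, $S_f(a)=S(a)$, and $(A\triangleright f)(a)=h(a)$. □

The lemma still involves an unknown function. To obtain a condition on $S$ alone, define, for an open convex set $U\subset\Omega$,

$$V_U(S)=\sup\ \mathbb E\sum_{k=0}^{l-1}\|S(X_{k+1})-S(X_k)\|^2.$$

The supremum runs over all $U$-valued martingales $(X_0,\dots,X_l)$, of any length, on finite probability spaces and with $X_0$ constant.

**Theorem 4.** *In the setting of Problem 1, the following hold.*

(a) *Suppose that $\Omega$ is bounded. Then $S$ is realized by an admissible $f$ with $A\triangleright f$ bounded on $\Omega$ if and only if $V_\Omega(S)<+\infty$. In that case,*

$$V_\Omega(S)=\min\Big\{\sup_\Omega(A\triangleright f)-\inf_\Omega(A\triangleright f)\ :\ f\text{ is normalized and realizes }S\Big\}.$$

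(b) *Suppose that $\mathcal H$ is finite dimensional. Then $S$ is realizable if and only if $V_U(S)<+\infty$ for every convex $U\Subset\Omega$.*

*Proof.* (a) Suppose that $h$ controls $S$. Apply (2) with $b=X_k$ and $a=X_{k+1}$. The linear term has mean zero, so

$$\mathbb E\sum_k\|S(X_{k+1})-S(X_k)\|^2\le\mathbb E\,h(X_l)-h(X_0)\le\sup_\Omega h-\inf_\Omega h.$$

By Lemma 3 and normalization, it remains to show that if $V=V_\Omega(S)$ is finite, then $S$ has a control with values in $[-V,0]$.

Let $-h(x)$ be the supremum that defines $V$, restricted to martingales with $X_0=x$. Then $-V\le h\le0$. Fix $b\in\Omega$, and put $\varphi=h-\|S(\cdot)-S(b)\|^2$.

Let $b=\sum_i\theta_ia_i$ be a finite convex combination of points of $\Omega$. A martingale starting at $b$ may move to $a_i$ with probability $\theta_i$ and then follow any martingale starting at $a_i$, padded with constant steps if necessary. Therefore

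$$-h(b)\ge\sum_i\theta_i\Big(\|S(a_i)-S(b)\|^2-h(a_i)\Big),$$

that is, $\varphi(b)\le\sum_i\theta_i\varphi(a_i)$.

Thus the convex hull of $\varphi$ on $\Omega$ takes the finite value $h(b)$ at $b$. It is also bounded above by zero. Since $\Omega$ is open, this convex function is finite and continuous, and so it has a subgradient $u_b$ at $b$. We obtain $\varphi(a)\ge h(b)+\langle u_b,a-b\rangle$, which is (2).

(b) Necessity follows from (a), because the value function is bounded on every $U\Subset\Omega$.

For sufficiency, exhaust $\Omega$ by convex sets $\Omega_0\Subset\Omega_1\Subset\cdots$. By (a), for each $j\ge1$ there is a bounded control $h_j$ of $S$ on $\Omega_{j+1}$. Its subgradients $u_b^j$ are bounded for $b\in\Omega_j$, and (2) shows that $S$ is bounded on $\Omega_{j+1}$. Hence

$$\hat h_j(a)=\sup_{b\in\Omega_j}\Big(h_j(b)+\langle u^j_b,a-b\rangle+\|S(a)-S(b)\|^2\Big),\qquad a\in\Omega,$$

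is bounded on every $\Omega_i$. It agrees with $h_j$ on $\Omega_j$, so, as a function on all of $\Omega$, it controls $S$ at each point of $\Omega_j$. Adding a finite convex function preserves this property.

For $j=2,3,\dots$ in turn, add $L_j\operatorname{dist}(\cdot,\Omega_{j-2})-C_j$ to $\hat h_j$. Choosing first $C_j$ and then $L_j$ large, we arrange that

$$\hat h_j\le\hat h_1\ \text{ on }\Omega_{j-2},\qquad \hat h_j\ge\max_{i<j}\hat h_i\ \text{ on }\Omega_j\setminus\Omega_{j-1}.$$

Let $h=\sup_j\hat h_j$. Given $b\in\Omega$, let $j\ge1$ be the least index with $b\in\Omega_j$. Then $h(b)$ equals $\hat h_j(b)$ or $\hat h_{j+1}(b)$. Both functions lie below $h$ and control $S$ at $b$, so $h$ controls $S$ at $b$. Lemma 3 completes the proof. □

### 3.1. Sobolev regularity

For one constraint, the realizable maps form a familiar class. Necessity follows quickly from (2). The converse rests on the Hardy-Littlewood maximal theorem.

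**Theorem 5.** *Let $\mathcal H=\mathbb R^m$. Every realizable $S$ is continuous and belongs to $H^1_{\rm loc}(\Omega)$. If $m=1$, then conversely every continuous right inverse $S\in H^1_{\rm loc}(\Omega)$ is realizable.*

*Proof.* Let $h$ control $S$. Adding (2) for $b=x$ and $a=x\pm\delta$ gives

$$\|S(x+\delta)-S(x)\|^2\le h(x+\delta)+h(x-\delta)-2h(x).$$

Since $h$ is locally Lipschitz, $S$ is locally Hölder of order $1/2$. Multiply the inequality by a smooth $\phi\ge0$ with compact support in $\Omega$, integrate, and move the second difference onto $\phi$. The right side becomes $O(\|\delta\|^2)$, and the difference quotient criterion gives $S\in H^1_{\rm loc}$.

For the converse, let $U\Subset\Omega$ be an interval. Put $\rho=\|S'\|$ on $U$ and $\rho=0$ elsewhere. Let $M\rho(t)$ be the supremum of the averages of $\rho$ over the compact intervals containing $t$. The maximal theorem states that $M$ is bounded on $L^2(\mathbb R)$ [14, Ch. I]. Hence $\rho\,M\rho$ is integrable, and there is a $C^1$ function $h$, with absolutely continuous derivative, such that

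$$h''=2\rho\,M\rho.$$

For $b<a$ in $U$,

$$\begin{aligned}\|S(a)-S(b)\|^2&\le\Big(\int_b^a\rho\Big)^2=2\int_b^a\rho(t)\Big(\int_t^a\rho\Big)dt\\&\le\int_b^a(a-t)h''(t)\,dt=h(a)-h(b)-h'(b)(a-b).\end{aligned}$$

The case $a<b$ is symmetric. Thus $h$ is a bounded control of $S$ on $U$, so $V_U(S)$ is finite, and Theorem 4(b) applies. □

*Remark.* Suppose that $A$ maps onto $\mathbb R^m$ and that $0\ne v\in\ker A$. Let $R$ be a linear right inverse of $A$, and let $s\in H^1_{\rm loc}(\mathbb R)$ be continuous. A coordinate of a martingale is a martingale, so the preceding proof and Theorem 4(b) show that $x\mapsto Rx+s(x_1)v$ is realizable. Hence neither the Sobolev exponent $2$ nor the Hölder exponent $1/2$ can be raised, for any $m$.

Restricting a control to a line shows that a realizable map is locally $H^1$ on every line. For $m=2$, even a uniform version of this property is insufficient.

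**Example 6.** Let $A\colon\mathbb R^3\to\mathbb R^2$ delete the last coordinate. For $j\ge1$, put $b_j=(2^{-j},4^{-j})$ and $\rho_j=4^{-j}/100$. Define

$$S(x)=(x,s(x)),\qquad s(x)=\sum_{j\ge1}\rho_j^{-1/2}\max\{\rho_j-\|x-b_j\|,0\}.$$

The closed discs with centers $b_j$ and radii $\rho_j$ are disjoint. A line meeting discs $i<j$ has slope within $2^{-i}/6$ of $2^{-i}+2^{-j}$. For $i<j<k$, the resulting ranges for $(i,j)$ and $(j,k)$ are disjoint, so no line meets three discs.

Consequently, the squared derivative of $s$ along any line has integral at most $4$. In particular, $s$ is Hölder of order $1/2$. Also, $\int\|\nabla s\|^2=\pi\sum_j\rho_j$, so $s\in H^1(\mathbb R^2)$.

Suppose that $h$ controls $S$ on a disc about the origin, and consider large indices. By (2), the convex function $a\mapsto h(a)-h(b_j)-\langle u_{b_j},a-b_j\rangle$ is at least $\rho_j$ on the circle $\|a-b_j\|=\rho_j$. It vanishes at $b_j$, so it is at least $\|a-b_j\|$ outside that circle. Take $a=b_i$, and add the same inequality with $i$ and $j$ exchanged. The Cauchy-Schwarz inequality gives

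$$\|u_{b_i}-u_{b_j}\|\ge2\qquad(i\ne j).$$

This is impossible, because the subgradients of $h$ near the origin form a bounded subset of $\mathbb R^2$. Thus $S$ is not realizable near the origin.

## 4. DIFFERENTIATING DR

We now turn to Problem 2. With exact steps, the algorithm of [1, Th. 8] reads

$$\begin{aligned}z_n&=\operatorname{prox}^{-B}_{\gamma g}x_n,\\ y_n&=\operatorname{prox}^{A}_{\gamma f}(c-2Bz_n-x_n),\\ x_{n+1}&=x_n+\lambda_n(Ay_n+Bz_n-c).\end{aligned}\tag{3}$$

We have taken $e=0$ in the decomposition $c=d+e$ used there. Any other choice only translates $x_n$. We regard the iterates as functions of $c$ and write

$$w_n=(y_n,z_n),\qquad\Lambda_n=\sum_{k=0}^n\lambda_k,\qquad\bar w_n=\frac1{\Lambda_n}\sum_{k=0}^n\lambda_kw_k.$$

By Theorem 5, the limit $S$ need not be locally Lipschitz, so we cannot expect uniform pointwise bounds on the Jacobians. Bounds in mean square do hold.

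**Theorem 7.** *In the setting of Problem 2, let $\gamma>0$ and run (3). Suppose that*

(i) *$x_0$ is a locally Lipschitz function of $c\in\Omega$, for instance a constant;*

(ii) *$0<\lambda_n\le\bar\lambda<2$ for every $n$, and $\Lambda_n\to+\infty$.*

*Then, for every $U\Subset\Omega$, there is a constant $C$ such that*

(a) *$\sup_U\|\bar w_n-S\|^2\le C/\Lambda_n$ for every $n$;*

(b) *$\displaystyle\frac1{\Lambda_n}\sum_{k=0}^n\lambda_k\int_U\|Dw_k(c)\|^2\,dc\le C$ for every $n$;*

(c) *$\bar w_n$ converges weakly to $S$ in $H^1(U)$.*

*Proof.* We compare runs with different right-hand sides. The resulting error term will become a divergence, which can be integrated by parts.

Put

$$r_n=Ay_n+Bz_n-c,\qquad q_n=-\frac{x_n+Bz_n}{\gamma},\qquad p_n=q_n-\frac{r_n}{\gamma}.$$

The optimality conditions for the two proximal steps are $B^*q_n\in\partial g(z_n)$ and $A^*p_n\in\partial f(y_n)$.

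Let $\Delta$ denote the difference between two runs, whose right-hand sides and initial points may differ. Monotonicity gives

$$M_n:=\langle\Delta p_n,A\Delta y_n\rangle+\langle\Delta q_n,B\Delta z_n\rangle\ge0.$$

Strong monotonicity, from (1), gives

$$2\mu\|\Delta w_n\|^2\le M_n+2\|\Delta r_n+\Delta c\|^2\le M_n+4\|\Delta r_n\|^2+4\|\Delta c\|^2.\tag{4}$$

Substituting $Ay_n=r_n+c-Bz_n$ and using $\gamma p_n+Bz_n=-x_n-r_n$, we find

$$\gamma M_n=\gamma\langle\Delta p_n,\Delta c\rangle-\langle\Delta r_n,\Delta x_n+\Delta r_n\rangle.$$

Since $x_{n+1}=x_n+\lambda_nr_n$, it follows that

$$\|\Delta x_{n+1}\|^2-\|\Delta x_n\|^2+\lambda_n\Big(2\gamma M_n+(2-\lambda_n)\|\Delta r_n\|^2\Big)=2\gamma\lambda_n\langle\Delta p_n,\Delta c\rangle.$$

Let $\alpha=\min\{2\gamma,(2-\bar\lambda)/4\}$. Applying (4) and summing, we obtain

$$\begin{aligned}&\|\Delta x_{n+1}\|^2+2\alpha\mu\sum_{k=0}^n\lambda_k\|\Delta w_k\|^2\\&\qquad\le\|\Delta x_0\|^2+\sum_{k=0}^n\lambda_k\Big(2\gamma\langle\Delta p_k,\Delta c\rangle+4\alpha\|\Delta c\|^2\Big).\end{aligned}\tag{5}$$

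We first use (5) with $\Delta c=0$. Write $S(c)=(y^*,z^*)$, and let $p^*$ be a subgradient at $c$ of the value function of Problem 2. Then $S(c)$ minimizes $f(y)+g(z)-\langle p^*,Ay+Bz\rangle$, so $A^*p^*\in\partial f(y^*)$ and $B^*p^*\in\partial g(z^*)$. The run started at $x^*=-Bz^*-\gamma p^*$ is therefore stationary, with output $S(c)$. Comparison with this run yields

$$\|x_{n+1}-x^*\|^2+2\alpha\mu\sum_{k=0}^n\lambda_k\|w_k-S(c)\|^2\le\|x_0-x^*\|^2.$$

On a compact subset of $\Omega$, both $p^*$ and $S$ are bounded, and hence so is $x^*$. Jensen's inequality now gives (a). Moreover, $x_n$ is bounded on compact sets, uniformly in $n$. The same is true of $p_n$, which is a fixed Lipschitz function of $(x_n,c)$.

Next, all the iterates are locally Lipschitz in $c$, so at almost every $c$ they are all differentiable. At such a point, apply (5) with $\Delta c=te_i$, where $e_i$ is a coordinate vector. Divide by $t^2$, let $t\to0$, and sum over $i$:

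$$2\alpha\mu\sum_{k=0}^n\lambda_k\|Dw_k\|^2\le\|Dx_0\|^2+\sum_{k=0}^n\lambda_k\big(2\gamma\operatorname{div}p_k+4\alpha m\big).$$

Integrate against a smooth $\phi\ge0$ that equals $1$ on $U$ and has compact support in $\Omega$. The integrals

$$\int\phi\operatorname{div}p_k=-\int\langle\nabla\phi,p_k\rangle$$

are bounded uniformly in $k$. Since $\Lambda_n\ge\lambda_0>0$, this proves (b).

Finally, (a), (b), and Jensen's inequality show that $(\bar w_n)$ is bounded in $H^1(U)$. By (a), its only weak cluster point is $S$. This proves (c). □

### 4.1. Sharpness

The theorem cannot be improved to strong convergence, or to convergence without averaging, even when the solution map is linear and the iterates converge quickly.

**Theorem 8.** *Let $\mathcal F=\mathcal G=\mathcal H=\mathbb R^2$, $A=B=\mathrm{Id}$, $\gamma=\lambda_n=1$, $x_0=0$, and $U=(0,1)\times(1,5/4)$. There is a finite, strongly convex $f$ with the following properties.*

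(a) *If $g(z)=z_1^2/2$, then $D\bar w_n$ does not converge to $DS$ in measure on $U$.*

(b) *If $g$ is the indicator function of the line $\{z_1=0\}$, then $\sup_n\int_U\|Dw_n\|^2=+\infty$.*

*In both cases, the assumptions of Theorem 7 hold with $\Omega=\mathbb R^2$, the map $S$ is linear on $U$, and $w_n\to S$ uniformly on $U$ at a geometric rate.*

*Proof.* The second coordinate will act as a clock that switches small oscillations of the proximal mapping on and off.

*Construction.* Let $\kappa=3/4$, and let $N_j=j!$ for $j\ge2$. Choose smooth functions $\chi_j\colon\mathbb R\to[0,1]$ such that

$$\chi_j=1\ \text{ on }\big[\kappa^{N_{j+1}-1},\tfrac54\kappa^{N_j+1}\big],\qquad\operatorname{supp}\chi_j\subset\big(\tfrac54\kappa^{N_{j+1}},\kappa^{N_j}\big).$$

The supports are disjoint, and both transition intervals of $\chi_j$ have length at least $\kappa^{N_{j+1}}/16$. We can therefore choose the $\chi_j$, and a single $\theta\in(0,1)$, so that $\sigma_j=\theta\kappa^{N_{j+1}}$ satisfies $\sigma_j|\chi_j'|\le1/10$ and $\sigma_j^2|\chi_j''|\le1/10$. Define

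$$\psi(t,\tau)=\frac{t^2}6+\frac{3\tau^2}8-\frac13\sum_{j\ge2}\sigma_j^2\chi_j(\tau)\cos(t/\sigma_j).$$

For $\tau$ in the support of $\chi_j$, and with $s=t/\sigma_j$, we have

$$\tfrac16\sin^2s\le\psi_{tt}=\tfrac13(1+\chi_j\cos s)\le\tfrac23,\qquad|\psi_{t\tau}|\le\tfrac1{30}|\sin s|,\qquad\big|\psi_{\tau\tau}-\tfrac34\big|\le\tfrac1{30}.$$

Hence, if the series is truncated at any index, the Hessian lies between $0$ and $\frac78\mathrm{Id}$ everywhere. Passing to the uniform limit, $\psi$ is convex and has a $\frac78$-Lipschitz gradient. It also grows quadratically. Thus $f=\psi^*-\frac12\|\cdot\|^2$ is finite and strongly convex, and $\operatorname{prox}_f=\nabla\psi$. Condition (1) holds by the discussion following Problem 2.

*The clock.* Let $c\in U$, and write $(t_n,\tau_n)=c-2z_n-x_n$, so that $y_n=\nabla\psi(t_n,\tau_n)$. Neither choice of $g$ depends on the second coordinate. Hence $z_{n,2}=-x_{n,2}$, $\tau_0=c_2$, and $\tau_{n+1}=y_{n,2}$.

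Every $\chi_j'$ vanishes at the points $\kappa^nc_2$, so induction gives $\tau_n=\kappa^nc_2$. With $Q(s)=(s+\sin s)/3$, we obtain

$$y_{n,1}=\begin{cases}\sigma_jQ(t_n/\sigma_j)&\text{if }N_j<n<N_{j+1}\text{ for some }j,\\ t_n/3&\text{otherwise.}\end{cases}\tag{6}$$

In particular, $|y_{n,1}-t_n/3|\le\kappa^n$.

In case (a), iteration (3) gives $t_n=c_1$ and $x_{n+1,1}=x_{n,1}/2+y_{n,1}-c_1$. In case (b), it gives

$$t_0=c_1,\qquad t_{n+1}=t_n+c_1-y_{n,1}.\tag{7}$$

These recursions are affine contractions, with factors $1/2$ and $2/3$, perturbed by $O(\kappa^n)$. Hence $w_n$ converges uniformly at the rate $O(\kappa^n)$ to a linear function of $c$. By Theorem 7(a), that function is $S$.

*Case (a).* The first component of $S$ is $c_1/3$. For $n=N_{j+1}-1$, formula (6) gives, uniformly on $U$,

$$\frac{\partial\bar y_{n,1}}{\partial c_1}-\frac13=\frac13\cos(c_1/\sigma_j)+O(1/j).$$

This does not tend to zero in measure.

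*Case (b).* By (6) and (7), we have $|t_n-3c_1|\le2$ for every $n$, and

$$|t_n-3c_1|\le\sigma_j+2(2/3)^{n-N_j}\qquad(N_j\le n\le N_{j+1}).\tag{8}$$

Fix $\delta\in(0,1)$. The number $\omega=\inf_s\big(Q(s+\delta/2)-Q(s)\big)$ is positive. Fix an integer $l>3/\omega$. Since $2/3<\kappa$ and $N_j/N_{j+1}\to0$, the right side of (8) is at most $2\sigma_j$ at $n=N_{j+1}-l$, for all large $j$.

Put $s_n=t_n/\sigma_j$ and $s^*=Q^{-1}(c_1/\sigma_j)$. As $|s^*-3c_1/\sigma_j|\le1$, we have $|s_n-s^*|\le3$ at that index. During the next $l$ steps, (7) and $0\le Q'\le2/3$ give

$$|s_{n+1}-s^*|=|s_n-s^*|-|Q(s_n)-Q(s^*)|.$$

This distance never increases, and it drops by at least $\omega$ whenever it is at least $\delta/2$. Therefore

$$\big|t_{N_{j+1}}-\sigma_jQ^{-1}(c_1/\sigma_j)\big|\le\sigma_j\delta/2\qquad\text{on }U.\tag{9}$$

For odd $k$, consider the interval of values of $c_1$ with endpoints $\sigma_jQ(k\pi\pm\delta)$. Its length is $\frac23\sigma_j(\delta-\sin\delta)\le\sigma_j\delta^3/9$. These intervals are disjoint and recur with period $2\pi\sigma_j/3$, so for large $j$ at least $1/(3\sigma_j)$ of them lie in $(0,1)$.

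By (6) and (9), the function $y_{N_{j+1},1}=t_{N_{j+1}}/3$ increases by at least $\sigma_j\delta/3$ across each such interval. By the Cauchy-Schwarz inequality, each interval contributes at least $\sigma_j/\delta$ to the integral of the squared derivative. Hence, for large $j$ and every $c_2\in(1,5/4)$,

$$\int_0^1\Big|\frac{\partial y_{N_{j+1},1}}{\partial c_1}\Big|^2dc_1\ge\frac1{3\delta}.$$

Since $\delta$ is arbitrary, (b) follows. □

## 5. RELATION TO ADMM

By ADMM we mean the relaxed method of [1, Th. 9] with exact steps, started from a multiplier $u_0$ and a point $z_0$. For $\lambda_n=1$, it is the standard method with penalty parameter $1/\gamma$.

**Corollary 9.** *In the setting of Problem 2, suppose that $(u_0,z_0)$ does not depend on $c$ and that condition (ii) of Theorem 7 holds. Then conclusions (a)–(c) of that theorem hold for the iterates $(y_n,z_n)$ of ADMM. Theorem 8 holds for standard ADMM with $\gamma=1$ and $u_0=z_0=0$.*

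*Proof.* The proof of [1, Th. 9] shows that the ADMM iterates with $n\ge1$ are those of (3) started from

$$x_1=\gamma u_0-Bz_0+\lambda_0(Ay_0+Bz_0-c),\qquad y_0=\operatorname{prox}^A_{\gamma f}(c-Bz_0-\gamma u_0).$$

Both $x_1$ and $y_0$ are Lipschitz in $c$. Theorem 7 thus applies from the index $1$ onward, and including the term with index $0$ changes only the constants.

In Theorem 8, the origin minimizes both choices of $g$. Iteration (3) with $x_0=0$ therefore has $z_0=0$, and it coincides with ADMM started from zero. □

The corollary has a direct meaning for training through a solver. Let $c$ be random, with a bounded density supported in some $U\Subset\Omega$, and let $\ell$ be a continuously differentiable loss on $\mathcal F\times\mathcal G$. By conclusion (a), $\nabla\ell\circ\bar w_n$ converges uniformly on $U$ to $\nabla\ell\circ S$. Conclusions (b) and (c) then give

$$\mathbb E\,\nabla(\ell\circ\bar w_n)(c)\to\mathbb E\,\nabla(\ell\circ S)(c),\qquad\sup_n\ \mathbb E\,\|\nabla(\ell\circ\bar w_n)(c)\|^2<+\infty.$$

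Gradients taken through the averaged iterates are thus asymptotically unbiased and have bounded variance. Through the last iterate, their second moments can be unbounded, even for a linear loss.

*Remark.* These statements concern the true derivatives of the iterates. Whether automatic differentiation of a nonsmooth program returns those derivatives is a separate matter, treated in [6].

## 6. CONCLUSION

For finitely many constraints, we have characterized the right inverses that generalized proximity can select on an open convex set. The criterion is locally bounded quadratic variation along martingales, and for one constraint it reduces to local $H^1$ regularity. Under the assumptions of Problem 2 and with exact steps, the averaged iterates of DR and ADMM converge to the solution map weakly in $H^1_{\rm loc}$. Strong convergence, or convergence without averaging, requires further assumptions.

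## 7. REFERENCES

[1] F. D. Côté, I. N. Psaromiligkos, and W. J. Gross, "A theory of generalized proximity for ADMM," in *Proc. IEEE Global Conf. Signal and Information Processing*, 2017.

[2] L. Briceño-Arias and F. Roldán, "Resolvent of the parallel composition and proximity operator of the infimal postcomposition," arXiv:2109.06771, 2021.

[3] M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Trans. Autom. Control*, vol. 53, no. 8, pp. 1963–1967, 2008.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] J. Ross and D. Witt Nyström, "Differentiability of the argmin function and a minimum principle for semiconcave subsolutions," *J. Convex Anal.*, vol. 27, no. 3, pp. 811–832, 2020.

[6] J. Bolte, E. Pauwels, and S. Vaiter, "Automatic differentiation of nonsmooth iterative algorithms," in *Advances in Neural Information Processing Systems*, 2022.

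[7] S. Mehmood and P. Ochs, "Fixed-point automatic differentiation of forward-backward splitting algorithms for partly smooth functions," arXiv:2208.03107, 2022.

[8] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.

[9] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, pp. 326–350, 1975.

[10] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, vol. 12, no. 3, pp. 647–702, 1984.

[11] L. Veselý and L. Zajíček, "Delta-convex mappings between Banach spaces and applications," *Dissertationes Math.*, vol. 289, 1989.

[12] J. Eckstein and D. P. Bertsekas, "On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

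[13] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, Cham, Switzerland, 2nd edition, 2017.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.
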